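# A DIRECT PROOF OF THE GOH–GOODMAN UNCERTAINTY PRINCIPLE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uncertainty principle of Goh and Goodman for bounded operators on Banach spaces is proved, under its original hypotheses, by taking norms in a single three-term identity. Each hypothesis is used once, and the two operators whose product is estimated are evaluated at one vector each. A two-dimensional example shows that every step can be an equality, for all admissible parameters giving a positive lower bound. When the uncertainty product is less than one, the same identity also yields an estimate for the recovery of a truncated, noisy signal.

**Keywords.** Uncertainty principles, operators on Banach spaces, approximate concentration, signal recovery

## 1. Introduction

An uncertainty principle limits the extent to which a function and its Fourier transform can both be localized. In the version of Donoho and Stark [2], localization is measured by the size of a set carrying most of the function. If a unit vector $f\in L^2(\mathbb R)$ has norm at most $\eta$ outside $T$, and its suitably normalized transform has norm at most $\epsilon$ outside $W$, then $|T|^{1/2}|W|^{1/2}\ge 1-\eta-\epsilon$. They also treated $L^1$, and Smith [6] treated $L^p$, $1\le p\le2$, on locally compact Abelian groups. For $p<2$, localization in frequency is expressed through the distance from $f$ to a bandlimited function, so a second vector enters the problem.

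Goh and Goodman [3, Theorem 2.1] placed these results in one theorem on Banach spaces, from which they derived all the other uncertainty principles in their paper. The theorem concerns operators $P$, $Q$, $R$, a unit vector $x$ and a nearby vector $y$. Their proof is already short. It first bounds the operator $QP$ on the whole space, then estimates $x-QPx$, and finally compares $x$ with $QPx$. Since the hypotheses control $Py$ rather than $Px$, the correction $QP(y-x)$ must be estimated along the way, and the operator bound is used twice. The same route is taken in the recent work of Ayoush [1, Proposition 6.2], which adapts Smith's argument to a class of matrices. We know of no shorter published proof of the general theorem.

In Section 2 we prove the theorem without introducing $Px$. The correction term then does not arise, and neither an estimate for $x-QPx$ nor a bound for $QP$ on the whole space is required. We also show that the inequality is attained and that none of its five numerical hypotheses can be omitted. In Section 3 we apply the same identity to signal recovery when the uncertainty product is less than one.

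The ingredients are classical. For $y=x$ the argument reduces to the familiar splitting of Donoho and Stark, versions of which appear in [4, Theorem 2.4] and [5, Lemma 1.6]. In that case, with $R=Q$, our identity is a rearrangement of [3, (3.6)], where it is used for recovery. The idea of estimating the bandlimited approximant in place of the function is, as we recall it, that of the $L^1$ argument in [2]. Our contribution is to observe that these ideas settle the general theorem in one step.

## 2. Uncertainty principles

We keep the notation of [3]. Thus $X'$ is the dual of $X$, and the adjoint of $P:X\to Y$ is given by $(P^*\alpha)(t)=\alpha(Pt)$. The spaces $X$ and $Y$ are regarded as lying in a common vector space, so that $X\cap Y$ is defined. A supremum over the empty set is taken to be zero.

**Theorem 2.1** (Goh and Goodman [3]). *Consider bounded linear operators $P:X\to Y$, $Q:Y\to X$ and $R:X\to X$ between Banach spaces, with $R$ and $Q$ agreeing on $X\cap Y$. Assume that a set $S\subset Y'$ and numbers $A,B>0$ satisfy*

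$$\|P^*\alpha\|_{X'}\le A,\qquad \alpha\in S,\tag{2.1}$$

$$\|Qz\|_X\le B\sup_{\alpha\in S}|\alpha(z)|,\qquad z\in PX.\tag{2.2}$$

*Let $x,y\in X$ be such that $\|x\|_X=1$, $Py\in X$ and*

$$\|x-y\|_X\le\delta,\qquad \|x-Py\|_X\le\epsilon,\qquad \|x-Rx\|_X\le\eta.\tag{2.3}$$

*Then*

$$AB(1+\delta)\ge 1-\eta-\|R\|\epsilon.\tag{2.4}$$

**Proof:** As $Py\in X\cap Y$, we have $RPy=QPy$, and so

$$x=(x-Rx)+R(x-Py)+QPy.\tag{2.5}$$

Taking norms and using (2.1)–(2.3),

$$1\le\eta+\|R\|\epsilon+B\sup_{\alpha\in S}|(P^*\alpha)(y)|\le\eta+\|R\|\epsilon+AB\|y\|_X\le\eta+\|R\|\epsilon+AB(1+\delta).\qquad\blacksquare$$

For comparison, the proof in [3] amounts to estimating separately the four terms of

$$x=(x-Rx)+R(x-Py)+QP(y-x)+QPx.$$

Keeping the last two together shortens the argument and has two further consequences.

First, linearity of $QP$ is no longer needed, because we never estimate a difference of two of its values. If the middle term of (2.5) is written as $Rx-RPy$, the argument applies to arbitrary maps $P$, $Q$ and a Lipschitz map $R$. Besides the conditions on $x$ and $y$, it requires only $RPy=QPy$ and $\|QPy\|_X\le AB\|y\|_X$, with $\|R\|$ read as the Lipschitz constant.

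Secondly, stopping before the last inequality of the proof gives

$$AB\|y\|_X\ge 1-\eta-\|R\|\epsilon,\tag{2.6}$$

in which $y$ need not be close to $x$. On groups this takes the following form.

**Corollary 2.1.** *Let $G$ be a locally compact Abelian group with a Haar measure, and let $p,q\in[1,\infty]$ be conjugate exponents. Suppose that $g\in L^p(G)\cap L^\infty(G)$, $\|g\|_\infty\le1$ and $H\in L^q(G)$. If $f$, $F$ and $H*F$ belong to $L^p(G)$, and*

$$\|f\|_p=1,\qquad \|f-H*F\|_p\le\epsilon,\qquad\|f-gf\|_p\le\eta,$$

*then*

$$\|g\|_p\|H\|_q\|F\|_p\ge1-\eta-\epsilon.$$

**Proof:** Here (2.5) reads $f=(f-gf)+g(f-H*F)+g(H*F)$. The first two terms have norms at most $\eta$ and $\epsilon$. By Hölder's inequality, the third has norm at most $\|g\|_p\|H*F\|_\infty\le\|g\|_p\|H\|_q\|F\|_p$. $\blacksquare$

If also $\|f-F\|_p\le\delta$, then $\|F\|_p\le1+\delta$ and we obtain [3, Corollary 2.1].

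We next check that nothing is lost in the proof of Theorem 2.1. Its hypotheses force $\|R\|\ge\|Rx\|_X\ge1-\eta$, and its conclusion is trivial unless $1-\eta-\|R\|\epsilon>0$. Subject to these two restrictions, equality can always occur.

**Proposition 2.1.** *Let $A,B>0$, $\delta,\epsilon,\eta\ge0$ and $\rho\ge\max\{1-\eta,0\}$ satisfy*

$$AB(1+\delta)=1-\eta-\rho\epsilon.$$

*Then the hypotheses of Theorem 2.1 can be met with these constants and with $\|R\|=\rho$, in a two-dimensional space $X=Y$.*

**Proof:** Since $AB>0$, we have $0\le\rho\epsilon<1-\eta\le\rho$, whence $\eta<1$ and $\epsilon<1$. Let $X=Y$ be $\mathbb R^2$ or $\mathbb C^2$ with the maximum norm. Put $x=(1,0)$, $y=(1+\delta,0)$ and

$$P(a,b)=\frac{a}{1+\delta}\,(1-\epsilon,\ \epsilon),\qquad Q(a,b)=R(a,b)=\big((1-\eta)a-(\rho-1+\eta)b,\ 0\big).$$

Let $S$ consist of the single functional $\alpha(a,b)=A(1+\delta)a/(1-\epsilon)$.

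Then $\|R\|=(1-\eta)+(\rho-1+\eta)=\rho$. Also

$$x-y=(-\delta,0),\qquad x-Py=(\epsilon,-\epsilon),\qquad x-Rx=(\eta,0),$$

which gives (2.3). We have $(P^*\alpha)(a,b)=Aa$, which gives (2.1). Finally, $PX$ is spanned by $Py=(1-\epsilon,\epsilon)$, and

$$\|QPy\|_X=1-\eta-\rho\epsilon=AB(1+\delta)=B|\alpha(Py)|,$$

which gives (2.2). $\blacksquare$

Take this example with $\delta,\epsilon,\eta>0$, and decrease any one of $A$, $B$, $\delta$, $\epsilon$, $\eta$ slightly. The four inequalities in (2.1)–(2.3) that do not involve this constant remain true, while (2.4) becomes false. Hence every proof of Theorem 2.1 must use all five inequalities. The proof above uses each exactly once.

## 3. Signal recovery

The bound for $QP$ on the whole space, which was not needed in Section 2, is needed when a signal $x$ is to be reconstructed from its truncation $x-Rx$ in the presence of noise $m$. Combined with (2.5), it gives the following estimate in the two-space setting of Theorem 2.1.

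**Theorem 3.1.** *Let $X$, $Y$, $P$, $Q$, $R$, $S$, $A$, $B$ be as in Theorem 2.1, and assume that $AB<1$. Then $I-QP$ is invertible on $X$. Suppose that $x,y,m\in X$, $Py\in X$, $\|x-y\|_X\le\delta$ and $\|x-Py\|_X\le\epsilon$. Put*

$$r=x-Rx+m,\qquad x^*=(I-QP)^{-1}r.$$

*Then*

$$\|x-x^*\|_X\le\frac{\|m\|_X+\|R\|\epsilon+AB\delta}{1-AB}.\tag{3.1}$$

**Proof:** By (2.2) and (2.1), every $t\in X$ satisfies

$$\|QPt\|_X\le B\sup_{\alpha\in S}|(P^*\alpha)(t)|\le AB\|t\|_X.$$

Hence the Neumann series for $(I-QP)^{-1}$ converges. The identity (2.5) does not depend on the normalization of $x$, and subtracting $x^*=r+QPx^*$ from it gives

$$x-x^*=-m+R(x-Py)+QP(y-x^*).$$

Therefore

$$\|x-x^*\|_X\le\|m\|_X+\|R\|\epsilon+AB\big(\delta+\|x-x^*\|_X\big),$$

which is (3.1). $\blacksquare$

For $X=Y$, $R=Q$, $y=x$ and $\delta=0$, this is the first assertion of [3, Theorem 3.1], which in turn extends the recovery theorem of Donoho and Stark [2].

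## References

[1] R. Ayoush, On approximate support versions of Donoho–Stark uncertainty principles for $k$-Hadamard operators, preprint (2026), arXiv:2610.41902.

[2] D. L. Donoho and P. B. Stark, Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* **49** (1989), 906–931.

[3] S. S. Goh and T. N. T. Goodman, Uncertainty principles in Banach spaces and signal recovery, *J. Approx. Theory* **143** (2006), 26–35.

[4] K. Mahesh Krishna, Functional Donoho–Stark approximate support uncertainty principle, preprint (2023), arXiv:2307.01215.

[5] E. Riegler and H. Bölcskei, Uncertainty relations and sparse signal recovery (2018), arXiv:1811.03996.

[6] K. T. Smith, The uncertainty principle on groups, *SIAM J. Appl. Math.* **50** (1990), 876–882.
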